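# Lower bounds on the Euclidean curvature of the central path and its relationship with the curvature integral and scale-invariant condition numbers

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper has two aims: i) to show that the scale-invariant bound of Monteiro and Tsuchiya on the curvature integral of the central path in linear programming (LP) has no analogue for the Euclidean total curvature, and ii) to determine what takes its place. We construct network flow problems with $n$ arcs and one rescaled column for which $\bar\chi^*_A\le n$ and the curvature integral is arbitrarily small, while the dual slack path has total curvature at least $2^{(n-2)/5}$. For every strictly feasible pair of LP problems with an $m\times n$ matrix of rank $m$, we show that a portion of the primal or dual slack path on which the Sonnevend curvature is at most $1/5$ turns by $O(\min\{m,n-m\}\log(2\bar\chi_A))$. Our examples attain this within a factor $O(\log\log\bar\chi_A)$. The whole path turns by $O(n^2\log(\bar\chi_A^*+n)\log(2\bar\chi_A))$. Thus one of the two logarithms can be made scale-invariant, but not both. A second construction attains this product within a factor $O(\sqrt n)$ over an explicit range of the two condition numbers.

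## 1 Introduction

This paper has two aims: i) to construct central paths that are almost straight from the viewpoint of path-following algorithms and yet turn exponentially many times, and ii) to give nearly matching upper and lower bounds on how much a central path can turn, in terms of the condition numbers $\bar\chi_A$ and $\bar\chi^*_A$.

We work with the LP problem
$$\min\{c^Tx:\ Ax=b,\ x\ge0\}\tag{1}$$
and its dual
$$\max\{b^Ty:\ A^Ty+s=c,\ s\ge0\},\tag{2}$$
where $A\in\mathbb R^{m\times n}$. Two measures of curvature have been studied for their central path.

The first is the integral $I$ of Sonnevend, Stoer and Zhao [15], which governs the number of iterations of predictor-corrector methods [13,17]. Building on Vavasis and Ye [16], Monteiro and Tsuchiya [13] proved that $I=O(n^{3.5}\log(\bar\chi_A^*+n))$ over the entire path. Here $\bar\chi_A^*$ is the infimum of $\bar\chi_A$ over all column scalings. Better iteration bounds were obtained later by Dadush et al. [5] and Allamigeon et al. [2].

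The second is the Euclidean total curvature $T$. Dedieu, Malajovich and Shub [7] bounded its average over the cells of an arrangement. Their work and that of De Loera, Sturmfels and Vinzant [8] give worst-case bounds $2^{O(n)}$ for generic data. Deza, Terlaky and Zinchenko [9] conjectured a linear bound, which Allamigeon et al. [1] disproved with an exponential example. In that example path-following methods need exponentially many steps, and $\bar\chi_A^*$ is doubly exponential (see [5]). It therefore leaves open whether $T$ is bounded by a polynomial in $n$, $I$ and $\log\bar\chi_A^*$.

This question originates in [13]. Section 2.3 of that paper exhibits a tetrahedron whose dual path makes its two sharp turns where the Sonnevend curvature is small. The paper closes by asking how that curvature relates to those of differential geometry. An interpretation through information geometry is given in [10]. We treat the Euclidean case.

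Our first result is that $T$ can be exponential when $\bar\chi_A^*\le n$ and $I$ is arbitrarily small. We then show that the missing quantity is a single factor $\log\bar\chi_A$: we have $T=O(n(1+I)\log(2\bar\chi_A))$ and $T=O(n^2\log(\bar\chi_A^*+n)\log(2\bar\chi_A))$. Finally, we show that the product of the two logarithms is necessary, in the range stated in Theorem 2.4.

Several ingredients are borrowed. Repeated folding appears in Ben-Tal and Nemirovski [3], and repeated inequalities are used as weights in, for example, Mut and Terlaky [14]. Estimating $T$ by Crofton's formula follows [7], and counting zeros by Jensen's formula is classical. Lemma 4.5 adapts the max central path of [2] and the circuit arguments of [6].

Section 2 states the results and describes the first example. Section 3 collects basic tools, and Section 4 contains the technical estimates. The theorems are proved in Section 5. Section 6 lists the remaining gaps, and two lemmas are proved in the Appendix.

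Our notation is as follows. The vector of ones is $e$, and products, quotients and logarithms of vectors are componentwise. For vectors $d,f,u,x$, the corresponding diagonal matrices are $D,F,U,X$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. We put $r:=\min\{m,n-m\}$. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

## 2 Relation between two curvatures of the central path

In this section we define the two curvatures, state the four main results, and describe the network behind the first of them.

### 2.1 Definitions and main results

We make the same assumptions as [13].

**A.1** Problems (1) and (2) are strictly feasible.

**A.2** The matrix $A$ has rank $m$.

The central point $(x(\nu),y(\nu),s(\nu))$ is then the unique strictly feasible solution with $xs=\nu e$. Equivalently, $y(\nu)$ maximizes the barrier function $b^Ty/\nu+\sum_i\log s_i$. With a dot denoting $d/d\nu$, let
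$$\kappa(\nu):=\|\nu\dot x\dot s\|^{1/2},\qquad I(\nu_f,\nu_i):=\int_{\nu_f}^{\nu_i}\frac{\kappa(\nu)}\nu\,d\nu .$$
If $\kappa$ vanishes at one point, the path lies on a line [13, Lemma 2.1]. We exclude this case.

**A.3** $\kappa(\nu)>0$ for all $\nu>0$.

The total curvature $T_x(\nu_f,\nu_i)$ is the length of the spherical curve $\dot x/\|\dot x\|$ over $[\nu_f,\nu_i]$. We define $T_s$ in the same way and put $T:=\max\{T_x,T_s\}$.

A *basis* is a set $B$ of $m$ indices with $A_B$ nonsingular. We use the following description of the condition numbers [13, Proposition 2.3]:
$$\bar\chi_A=\max_B\|A_B^{-1}A\|,\qquad \bar\chi_A^*=\inf\{\bar\chi_{AD}:d>0\}.$$
By the same proposition, they are unchanged when $\operatorname{Ker}A$ and $\operatorname{Im}A^T$ exchange roles. Bounds on $T_x$ and on $T_s$ in terms of these quantities are therefore equivalent. Column scaling does not change $\kappa$.

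**Theorem 2.1** *Let $k\ge3$ and $J\ge1$ be integers and let $\varepsilon\in(0,1]$. There is a pair (1)–(2) satisfying A.1–A.3, with $m=(2k+2)J$ and $n=(5k+2)J$, such that:*

*i) $A$ is the node-arc incidence matrix of a directed graph, with one row per component deleted and $J$ columns multiplied by a positive number;*

*ii) $\bar\chi_A^*\le n$ and $\log\bar\chi_A=O(2^k\log(2/\varepsilon)+\log J)$;*

*iii) $\kappa(\nu)\le\varepsilon$ for all $\nu>0$, and $I(0,\infty)\le J\varepsilon$;*

*iv) $T_s(0,\infty)\ge J2^k$.*

For $J=1$ this shows that no polynomial in $n$, $\bar\chi^*_A$ and $I(0,\infty)$ bounds the total curvature. The same holds for the path $y(\nu)$ pictured in [13]. Indeed, orthonormalizing the rows of $A$ makes $y(\cdot)$ congruent to $s(\cdot)$, and changes neither $\kappa$ nor the condition numbers.

**Theorem 2.2** *Under A.1–A.3, for all $0<\nu_f<\nu_i$,*
$$T(\nu_f,\nu_i)=O\big(r\,(1+I(\nu_f,\nu_i))\log(2\bar\chi_A)\big).$$
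*If $\kappa\le1/5$ on $[\nu_f,\nu_i]$, then $T(\nu_f,\nu_i)=O(r\log(2\bar\chi_A))$.*

To compare the two theorems, take $\varepsilon=1/5$ and $\log J\le2^k$. The second bound of Theorem 2.2 is then $O(kJ2^k)$, so it is attained within a factor $O(k)$. It also forces $\log(2\bar\chi_A)=\Omega(2^k/k)$, so this factor is $O(\log\log\bar\chi_A)$ as $k\to\infty$.

**Theorem 2.3** *Under A.1–A.3,*
$$T(0,\infty)=O\big(m(n-m)\log(\bar\chi_A^*+n)\log(2\bar\chi_A)\big).$$

**Theorem 2.4** *Let $n$ be sufficiently large, and let $L^*,L\ge1$ satisfy $\log^2(nL)\le L^*\le L\le2^{n/100}$. There is a pair (1)–(2) satisfying A.1–A.3, with at most $n$ columns, such that*
$$\log\bar\chi_A^*=O(L^*),\qquad\log\bar\chi_A=O(L),\qquad T_s(0,\infty)=\Omega(n^{3/2}L^*L).$$

### 2.2 An illustrative example

Fix $\eta\in(0,1/2]$, and let $a_0:=\eta/2$ and $a_{j+1}:=a_j^2/100$. The variables are node potentials $y_\circ$ and $y_j^+,y_j^-$ for $0\le j\le k$, with $y_0^-=0$. Writing $z_j:=y_j^+-y_j^-$, consider the following problem of the form (2):
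$$\begin{aligned}\max\quad&y_0^++y_0^--2y_\circ\\ \text{s.t.}\quad&y_0^+-y_\circ\le\eta,\qquad y_0^--y_\circ\le0,\\ &y_j^\pm-y_{j+1}^+\le2,\quad y_{j+1}^--y_j^\pm\le2,\quad z_{j+1}\le1-2a_{j+1}\qquad(0\le j<k).\end{aligned}\tag{3}$$

The four arcs of cost 2 in stage $j$ are arranged like the diodes of a bridge rectifier. By symmetry, $z_{j+1}$ is an even function of $z_j$ along the central path. The fifth arc shifts this function so that it is slightly negative at zero. Each stage therefore doubles the number of oscillations and roughly squares their amplitude.

These oscillations are tiny relative to the slacks, so they hardly affect $\kappa$. Scaling the last inequality makes them dominate the Euclidean shape of the path.

## 3 Basic tools

In this section we introduce a way of counting oscillations, a probability measure on bases, and some differential identities.

### 3.1 Alternations

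A continuous function *alternates $N$ times at level $a>0$* if there are $N+1$ increasing points at which it is alternately $\ge a$ and $\le-a$, starting with either sign. By continuity, the points can be chosen so that the values are exactly $\pm a$.

**Lemma 3.1** *Suppose $f$ alternates $N$ times at level $a$. Let $\phi$ be continuous on the range of $f$, with $\phi(\pm a)\ge\tilde a>0$ and $\phi(0)\le-\tilde a$. Then $\phi\circ f$ alternates $2N$ times at level $\tilde a$.*

*Proof* Between consecutive points where $f=\pm a$, insert a zero of $f$. ∎

### 3.2 A probability measure on bases

For $d>0$, choose a basis $B$ with probability proportional to $\det(A_B)^2\prod_{i\in B}d_i^2$, and let $\mathbb E_d$ denote expectation. Put $f(B):=\sum_{i\in B}f_i$. For $f\in\mathbb R^n$, let $[f]_d$ be the standard deviation of $f(B)$.

Let $P_d$ be the orthogonal projector onto $\operatorname{Ker}(AD)$, and put $\bar P_d:=I-P_d$. Let $Q_d$ be the projector onto $\operatorname{Ker}A$ along $\operatorname{Im}(D^2A^T)$. Let $Q_B$ be the projector onto $\operatorname{Ker}A$ along the coordinate subspace of $B$, so that $\|Q_B\|\le2\bar\chi_A$.

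**Lemma 3.2** *The following statements hold:*

*a) $Q_d=\mathbb E_dQ_B$;*

*b) $[f]_d=\|P_dF\bar P_d\|_F\le\min\{\|f\|,\sqrt r\|f\|_\infty\}$;*

*c) $[f]_{\tilde d}\le[f]_d\,\max(\tilde d/d)/\min(\tilde d/d)$;*

*d) $\log\mathbb E_d\exp(f(B)-\mathbb E_df(B))\le e^{2\|f\|_\infty}[f]_d^2/2$.*

*Proof* Statement a) is the classical expression of a weighted least squares solution as an average of basic solutions [4].

The measure is determinantal with kernel $K=\bar P_d$ [11]. Thus $\Pr(i\in B)=K_{ii}$, and $\Pr(i,j\in B)=K_{ii}K_{jj}-K_{ij}^2$ for $i\ne j$. Hence $[f]_d^2=\operatorname{tr}(F^2K)-\operatorname{tr}(FKFK)$, which gives b).

With $E=\tilde DD^{-1}$ we have $\operatorname{Im}\bar P_{\tilde d}=E\operatorname{Im}\bar P_d$. Therefore $P_{\tilde d}F\bar P_{\tilde d}=P_{\tilde d}E(P_dF\bar P_d)E^{-1}\bar P_{\tilde d}$, which gives c).

The second derivative of $\theta\mapsto\log\mathbb E_de^{\theta f(B)}$ is $[f]_{\tilde d}^2$ with $\tilde d=d\exp(\theta f/2)$. So c) and Taylor's formula give d). ∎

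### 3.3 Derivatives along the central path

For functions along the path, a prime denotes differentiation in $\lambda:=\log\nu$. Put
$$u:=x'/x,\quad v:=s'/s,\quad P:=P_{x},\quad R:=\bar P-P,\quad\vartheta:=[u]_x,\quad\psi:=\kappa+\vartheta .$$
Let $\pi_i:=\Pr(i\in B)$ for $d=x$. All these quantities are invariant under column scaling. Differentiating the central path equations gives $u=Pe$, $v=\bar Pe$ and $\kappa^2=\|uv\|$.

**Lemma 3.3** *The following statements hold:*

*a) $P'=-PU\bar P-\bar PUP$, $u'=R(uv)$, and $\|u\|_\infty,\|v\|_\infty\le1+\kappa$;*

*b) $\log\min\{\kappa,1\}$ and $\log\min\{\psi,1\}$ are $3$-Lipschitz in $\lambda$;*

*c) if $p\in\{0,1\}^n$ and $\delta:=u-p$, then*
$$\kappa^2\le\|\delta\|+\|\delta\|^2,\qquad\|\delta\|^2=\sum_i(1-2p_i)\delta_i,\qquad\vartheta^2\le\|\delta\|^2+\sum_ip_i\pi_i'.$$

*Proof* Differentiating $\bar P=XA^T(AX^2A^T)^{-1}AX$ gives the formula for $P'$. Since $u^2=u-uv$ and $\bar Pu=0$, it follows that $u'=R(uv)$. From $(u-v)^2=e-4uv$ we get $\|u-v\|_\infty\le1+2\kappa$. This completes a), and shows that $\max u-\min u\le1+2\kappa$.

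Now $\|u'\|=\kappa^2$ and $(uv)'=(v-u)u'$, so $|\kappa'|\le(1+2\kappa)\kappa/2$. Lemma 3.2 b), c) give $|\vartheta'|\le\kappa^2+(1+2\kappa)\vartheta$ almost everywhere. This proves b).

The first two relations of c) follow from $uv=(e-2p)\delta-\delta^2$ and $\|u\|^2=e^Tu$. For the third,
$$\sum_ip_i\pi_i'=2\operatorname{Cov}(p(B),u(B))=[u]_x^2+[p]_x^2-[\delta]_x^2\ge\vartheta^2-\|\delta\|^2.\qquad∎$$

## 4 Technical results

In this section we analyze one stage of (3). We then bound $T_x$ by $\log(2\bar\chi_A)$ times a scale-invariant quantity.

### 4.1 One stage of the network

Put $g_k:=0$. For $j=k-1,\dots,0$ and $|z|\le1/2$, let $\phi_j(z)$ be the root $w\in(-\frac1{10},\frac1{10})$ of
$$G_j(z,w):=\frac2{4+w+z}+\frac2{4+w-z}-\frac1{1-2a_{j+1}-w}-g_{j+1}(w)=0,$$
and define
$$g_j(z):=\frac2{4+\phi_j(z)-z}-\frac2{4+\phi_j(z)+z}.$$

**Lemma 4.1** *For $0\le j<k$, these functions are well defined and smooth, and:*

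*i) $|d\phi_j/dz|\le1/10$, $g_j(0)=0$ and $1/6\le dg_j/dz\le1/2$;*

*ii) $\phi_j(z)<-a_{j+1}$ for $|z|\le a_j/10$, and $\phi_j(\pm a_j)>a_{j+1}$.*

*Proof* We use downward induction, so $g_{j+1}(0)=0$ and $0\le dg_{j+1}/dz\le1/2$. Let $a:=a_{j+1}\le1/1600$.

The first two terms of $G_j$ sum to $\Sigma:=4(4+w)/((4+w)^2-z^2)$. This is less than 1 at $w=1/10$ and greater than 1 at $w=-1/10$. Hence $G_j(z,1/10)<0<G_j(z,-1/10)$.

For $|w|\le1/10$, the numbers $\alpha:=2(4+w+z)^{-2}$ and $\beta:=2(4+w-z)^{-2}$ lie in $[0.094,0.174]$. Thus $-\partial_wG_j\ge\alpha+\beta+1.1^{-2}>1$. The root is therefore unique and smooth, with
$$\Big|\frac{d\phi_j}{dz}\Big|\le|\beta-\alpha|\le0.08,\qquad\frac{dg_j}{dz}=\alpha+\beta-(\beta-\alpha)\frac{d\phi_j}{dz}.$$
This gives i).

If $w=-a$ and $z^2\le a$, then $\Sigma\le1+0.4a$, and so $G_j\le0.4a-a+a/2<0$. If $w=a$ and $z^2=100a$, then $\Sigma\ge1+5a$, and so $G_j\ge5a-4a-a/2>0$. Since $G_j$ decreases in $w$, ii) follows. ∎

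### 4.2 Complex values of the path parameter

**Lemma 4.2** *There are absolute constants $c_0,C_0>0$ with the following property. For each $\nu_0>0$, the function $t\mapsto x(t\nu_0)$ extends holomorphically to*
$$\Omega_0:=\{t\in\mathbb C:\ e^{-2}<|t|<e^2,\ |t-1|\,\psi(\nu_0)<c_0\},$$
*and on this set*
$$(C_0\bar\chi_A)^{-1}\le\|\dot x(t\nu_0)\|/\|\dot x(\nu_0)\|\le C_0\bar\chi_A .$$

*Proof* Evaluate $u,v,P,\kappa,\vartheta,\mathbb E$ and $[\cdot]$ at $\nu_0$. The set $\Omega_0$ is connected, since each of its points is joined to a positive real point by a circular arc inside it. The implied constants below do not depend on $c_0$, once $c_0$ is small.

*Continuation.* Put $\tau:=t-1$, $\xi:=e+\tau u$ and $\sigma:=e+\tau v$. These vectors have entries of modulus $O(1)$, and $\xi\sigma=te+\tau^2uv$. We seek $\zeta\in\mathbb C^n$ with $(\xi+P\zeta)(\sigma+\bar P\zeta)=te$, that is,
$$\mathcal L\zeta=-\tau^2uv-(P\zeta)(\bar P\zeta),\qquad\mathcal L:=\operatorname{Diag}(\sigma)P+\operatorname{Diag}(\xi)\bar P.\tag4$$
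Using $\xi^2=e+(t^2-1)u-\tau^2uv$ and the analogous formula for $\sigma^2$, we find
$$\big(P\operatorname{Diag}(\xi)+\bar P\operatorname{Diag}(\sigma)\big)\mathcal L=tI+(t^2-1)(PU\bar P-\bar PUP)+\tau^2R\operatorname{Diag}(uv)R.$$
The last two terms have norm $O(|\tau|\vartheta+|\tau|^2\kappa^2)=O(c_0)$. Hence $\|\mathcal L^{-1}\|=O(1)$.

The contraction principle now gives a solution of (4) that is holomorphic in $t$, real for real $t$, and satisfies $\|\zeta\|=O(|\tau|^2\kappa^2)$. Let $\rho:=\xi+P\zeta$. The entries of $\rho$, $\rho^{-1}$ and $\xi^{-1}$ are $O(1)$. For positive $t$, the vector $\rho$ is positive by continuity from $t=1$. Uniqueness of the central point then gives $x(t\nu_0)=x(\nu_0)\rho$.

*The logarithm of $\rho$.* Take the principal value of $\log t$, so that $|\log t|=O(|\tau|)$. We claim that each $\xi_i$ has a logarithm with
$$|\log\xi_i-u_i\log t|=O(|\tau|^2|u_iv_i|).$$
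For $|\tau|\le1/4$, the difference equals $\int_0^\tau\frac{\omega\,u_iv_i}{(1+\omega u_i)(1+\omega)}\,d\omega$, and $|\tau u_i|\le1/2$. For $|\tau|>1/4$ we have $\kappa<4c_0$. Then $u_i$ is within $2|u_iv_i|$ of some $p_i\in\{0,1\}$, and $\xi_i=t^{p_i}+\tau(u_i-p_i)$. The claim follows in both cases.

Consequently $\rho=\exp\ell$ for a vector $\ell$ with $\|\ell-u\log t\|=O(|\tau|^2\kappa^2)$. So $[\operatorname{Re}\ell]$ and $[\operatorname{Im}\ell]$ are $O(c_0)$, while $\|\operatorname{Re}\ell\|_\infty=O(1)$.

Let $Y:=2(\ell(B)-\mathbb E\ell(B))$. Then $\mathbb E|Y|^2=O(c_0^2)$, and $\mathbb Ee^{2\operatorname{Re}Y}\le2$ by Lemma 3.2 d). Since $|e^Y-1|\le|Y|(1+e^{\operatorname{Re}Y})$, the Cauchy–Schwarz inequality gives $\mathbb E|e^Y-1|\le1/2$. With $W_B:=\prod_{i\in B}\rho_i^2$, this implies
$$\mathbb E|W_B|\le3\,|\mathbb EW_B|.\tag5$$

*The velocity.* Let $Z(\nu):=\nu^2\dot x(\nu)\in\operatorname{Ker}A$. For real $\nu$ we have $Z/x^2=s-\nu\dot s\in c+\operatorname{Im}A^T$. So $Z/x^2$ changes only by vectors in $\operatorname{Im}A^T$. With Lemma 3.2 a), this gives
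$$(\mathbb EW_B)\,Z(t\nu_0)=\mathbb E(W_BQ_B)\big(\rho^2Z(\nu_0)\big),\qquad Z(\nu_0)=(\mathbb EQ_B)\big(\rho^{-2}Z(t\nu_0)\big)$$
for positive $t$, and hence on all of $\Omega_0$. The first identity and (5) give the upper bound. The second gives the lower bound. ∎

For a compact interval $\Lambda$ of values of $\lambda$, let $T_x(\Lambda)$ be the total curvature of the corresponding part of the path. Put $\mathcal K:=\log(2\bar\chi_A)$.

**Lemma 4.3** *For every such interval:*

*a) $T_x(\Lambda)=O\big(\mathcal K(1+\int_\Lambda(1+\psi)\,d\lambda)\big)$;*

*b) if $\psi\le c_0/10$ on $\Lambda$, then $T_x(\Lambda)=O(\mathcal K)$, whatever the length of $\Lambda$.*

*Proof* Let $g$ be a standard Gaussian vector in $\mathbb R^n$. By Crofton's formula, $T_x(\Lambda)$ is $\pi$ times the expected number of zeros of $g^T\dot x$ on $\Lambda$. For nonzero $z\in\mathbb C^n$,
$$\mathbb E_g\log|g^Tz|=\log\|z\|+O(1).\tag6$$
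The upper estimate follows from concavity of the logarithm. The lower one follows by considering the larger of $\operatorname{Re}z$ and $\operatorname{Im}z$.

a) The set $\Omega_0$ contains the disc about $1$ of radius $\varrho:=\min\{1/2,c_0/\psi(\nu_0)\}$. Apply Jensen's formula on the circle of radius $\varrho/2$, and use (6) and Lemma 4.2. The expected number of zeros in the disc of radius $\varrho/4$ is $O(\mathcal K)$. So there are absolute constants $c_1,C_1$ such that, for every $\lambda$, the interval of radius $c_1/(1+\psi(\lambda))$ about $\lambda$ carries total curvature at most $C_1\mathcal K$.

Cut $\Lambda$ into consecutive pieces of total curvature $2C_1\mathcal K$ and a remainder. Each full piece is longer than $c_1/(1+\psi(\lambda))$ for every $\lambda$ in it. It therefore contributes at least $c_1$ to $\int(1+\psi)$. This proves a).

b) Let $\Lambda=[\lambda_1,\lambda_2]$. For each point of $\Lambda$, the set $\Omega_0$ is a full annulus. The continuations agree on the positive axis, so they define one holomorphic function on $e^{\lambda_1-2}<|\nu|<e^{\lambda_2+2}$.

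Let $N_g(\lambda)$ be the mean of $\log|g^T\dot x|$ over $|\nu|=e^\lambda$. This function is convex, and the increase of its slope counts zeros. The number of zeros with $\log|\nu|\in\Lambda$ is thus at most
$$N_g(\lambda_2+1)-N_g(\lambda_2)+N_g(\lambda_1-1)-N_g(\lambda_1).$$
By (6) and Lemma 4.2 at the two endpoints, this has expectation $O(\mathcal K)$. ∎

Part b) is the step that avoids a second factor $\log\bar\chi_A$.

**Lemma 4.4** *For every piecewise constant $p:\Lambda\to\{0,1\}^n$,*
$$T_x(\Lambda)=O\Big(\mathcal K\Big(1+\int_\Lambda(\|u-p\|^2+\vartheta^2)\,d\lambda\Big)\Big).$$

*Proof* Divide $\Lambda$ into unit intervals and at most one shorter interval. Call an interval *bad* if $\psi>c_0/10$ somewhere in it. By Lemma 3.3 b), $\psi=\Omega(1)$ throughout a bad interval. Lemma 3.3 c) then gives $1+\psi=O(\|u-p\|^2+\vartheta^2)$ there.

The number of bad intervals is therefore $O(1+\int_\Lambda(\|u-p\|^2+\vartheta^2))$. Apply Lemma 4.3 a) to each of them, and Lemma 4.3 b) to each maximal run of the other intervals. ∎

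The next lemma supplies a suitable $p$. Its proof is in the Appendix.

**Lemma 4.5** *For each $i$ there is a continuous piecewise linear function $f_i$ on $\mathbb R$, with at most $2r+1$ pieces and slopes in $\{0,1\}$, such that $|\log x_i(e^\lambda)-f_i(\lambda)|\le\log(2n^2\bar\chi_A)$ for all $\lambda$.*

## 5 Proof of the main results

In this section we treat the network example, then the two upper bounds, and finally the example that attains the product of logarithms.

### 5.1 Proof of Theorem 2.1

*The central path of (3).* Let $s_1,s_2$ be the first two slacks. Then $z_0=\eta-s_1+s_2$, and the objective is $\eta-s_1-s_2$. Put $\mu_j:=(y_{j+1}^++y_{j+1}^--y_j^+-y_j^-)/2$. The four bridge slacks of stage $j$ are $(4+z_{j+1}\pm z_j)/2\pm\mu_j$, with all four choices of signs.

Use $s_1,s_2,z_1,\dots,z_k,\mu_0,\dots,\mu_{k-1}$ as coordinates, and write $g:=g_0(z_0)$. The barrier function is stationary when
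$$\mu_j=0,\qquad z_{j+1}=\phi_j(z_j),\qquad x_1=\frac\nu{s_1}=1-\nu g,\qquad x_2=\frac\nu{s_2}=1+\nu g .$$
The relation $s_1-s_2=\eta-z_0$ becomes
$$\nu^{-2}=H(z_0):=g^2+\frac{2g}{\eta-z_0}.$$
The function $H$ increases from $0$ to $\infty$ on $(0,\eta)$. So for every $\nu$ there is a solution, and it has $\nu g<1$. By concavity it is the central point. In particular A.1 holds, and A.2 holds because the graph is connected.

*The curvature $\kappa$.* Write $g_z:=dg_0/dz$ and $\hat\nu:=\min\{\nu,1/\nu\}$. Lemma 4.1 gives $z_0/6\le g\le z_0/2$, and therefore
$$\frac{z_0}{3(\eta-z_0)}\le\nu^{-2}\le\frac{2z_0}{\eta-z_0},\qquad\frac{d\log H}{dz_0}\ge\frac{g_z}g+\frac1{2(\eta-z_0)}.\tag7$$
It follows that
$$|\nu\dot z_0|\le\min\{2g/g_z,\ 4(\eta-z_0)\}\le6\min\{z_0,\eta-z_0\}\le18\eta\hat\nu^2.$$
By Lemma 4.1 i),
$$|\nu\dot z_j|\le18\cdot10^{-j}\eta\hat\nu^2.\tag8$$
We also obtain $\nu g\le\frac32\eta\hat\nu\le\frac34$ and $|(\nu g)'|\le3\nu g$. Thus $|u_1|,|u_2|=O(\eta\hat\nu)$.

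The five slacks of stage $j$ exceed $1/2$, so they have $|v_i|=O(10^{-j}\eta\hat\nu)$. Since $u+v=e$, we conclude, uniformly in $k$, that
$$\kappa(\nu)^2=O(\eta\hat\nu),\qquad\|\dot s(\nu)\|=O(1).\tag9$$

*The oscillations.* By (7), $z_0$ takes the values $a_0$ and $a_0/10$ for $\nu\in[1/2,8]$. By Lemma 4.1 ii), $z_1$ alternates once at level $a_1$ on this interval. By Lemma 3.1, $z_k$ alternates $2^{k-1}$ times at level $a_k$. The mean value theorem gives $2^{k-1}$ increasing points of $[1/2,8]$ at which $\dot z_k$ has alternating signs and modulus at least $a_k/4$.

*Scaling and copying.* Let $M:=C\sqrt J/a_k$, where $C$ is a large absolute constant. Multiply the last inequality $z_k\le1-2a_k$ by $M$. Take the direct sum of $J$ copies of the resulting problem, and multiply the vector $c$ of copy $l$ by $M^l$. The slack path of that copy is $M^ls(\nu/M^l)$.

Statement i) is clear. The unscaled matrix is totally unimodular, so its condition number is at most $n$. Hence $\bar\chi_A^*\le n$ and $\bar\chi_A\le nM$.

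The quantity $\kappa^4$ is additive over direct sums. So (9) gives $\kappa=O(\sqrt\eta)$ and $I(0,\infty)=O(J\sqrt\eta)$. Taking $\eta$ to be a small constant multiple of $\varepsilon^2$ proves iii). Since $a_k=100(\eta/200)^{2^k}$, it also proves ii).

Finally, consider the disjoint windows $[M^l/2,8M^l]$. In window $l$, the scaled slacks of the other copies have velocity $O(1)$, by (8). Together with (9), this shows that all coordinates other than the scaled slack of copy $l$ have joint velocity $O(\sqrt J)$.

At the $2^{k-1}$ points found above, that remaining coordinate has velocity at least $C\sqrt J/4$ in modulus, with alternating signs. For large $C$, consecutive tangents therefore make an angle of at least $3$. Thus
$$T_s(0,\infty)\ge3J(2^{k-1}-1)\ge J2^k.$$
In particular the path is not contained in a line, so A.3 holds. ∎

### 5.2 Proof of Theorems 2.2 and 2.3

By symmetry it suffices to bound $T_x$.

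*Proof of Theorem 2.2* Let $\Lambda=[\log\nu_f,\log\nu_i]$, and suppose first that $\kappa\le1/5$ on $\Lambda$. No $u_i$ takes the value $1/2$, so the nearest point $p\in\{0,1\}^n$ to $u$ is constant. The vector $\delta:=u-p$ satisfies $\|\delta\|\le2\kappa^2<1/12$.

For two bases, the values of $p(B)$ differ by at most $r$. Integrating Lemma 3.3 c) therefore gives
$$\int_\Lambda\vartheta^2\le r+\int_\Lambda\|\delta\|^2.\tag{10}$$

Let $S:=I-2\operatorname{Diag}(p)$ and $q:=(R\delta)^TS\delta$. The matrices $R$ and $S$ are symmetric and orthogonal. Lemmas 3.2 and 3.3 give
$$\delta'=R(S\delta-\delta^2),\qquad\|R'\|\le2\vartheta,\qquad\|SRS-R\|\le4[p]_x\le4(\vartheta+\|\delta\|).$$
Hence
$$\begin{aligned}q'&=(R'\delta)^TS\delta+(S\delta-\delta^2)^TS\delta+(R\delta)^TSR(S\delta-\delta^2)\\&\ge(2-6\vartheta-6\|\delta\|)\|\delta\|^2\ \ge\ (1-18\vartheta^2)\|\delta\|^2.\end{aligned}$$
Since $|q|\le\|\delta\|^2\le1/144$, integration yields $\int_\Lambda\|\delta\|^2\le\frac1{72}+\frac18\int_\Lambda\vartheta^2$. Together with (10), this shows that both integrals are $O(r)$. Lemma 4.4 gives $T_x(\Lambda)=O(r\mathcal K)$.

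In the general case, divide $\Lambda$ into unit intervals and at most one shorter interval. If $\kappa>1/5$ somewhere in an interval, then $\kappa=\Omega(1)$ throughout it, by Lemma 3.3 b). There are thus $O(1+I)$ such intervals, where $I=I(\nu_f,\nu_i)$.

On them we have $1+\psi=O(\sqrt r\kappa)$, because $\vartheta\le\sqrt r(1+\kappa)$. By Lemma 4.3 a), they contribute $O(\sqrt r(1+I)\mathcal K)$ in total. The other intervals form $O(1+I)$ runs, each of which contributes $O(r\mathcal K)$ by the first part. ∎

*Proof of Theorem 2.3* Apply Lemma 4.5 to a rescaled problem with $\bar\chi_{AD}\le2\bar\chi_A^*$, and put $p_i:=f_i'$. Rescaling does not change $u$. So the integral of $u_i-p_i$ over any interval is $O(\log(\bar\chi_A^*+n))$.

Now integrate Lemma 3.3 c), treating each coordinate separately on each of its at most $2r+1$ pieces. Since $0\le\pi_i\le1$, we obtain, for every $\Lambda$,
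$$\int_\Lambda\|u-p\|^2=O(nr\log(\bar\chi_A^*+n)),\qquad\int_\Lambda\vartheta^2\le n(2r+1)+\int_\Lambda\|u-p\|^2 .$$
Lemma 4.4, applied to the original problem, and the inequality $nr\le2m(n-m)$ finish the proof. ∎

### 5.3 Proof of Theorem 2.4

Let
$$J=N:=\lfloor n/8\rfloor,\quad k:=\lfloor\log_2(L^*\sqrt N)\rfloor,\quad l:=\lfloor\log_2L\rfloor,\quad d:=2(k+l).$$
The hypotheses give $d\le n/8$ and $d(d+\log n)=O(L^*)$.

The variables are $t_1,\dots,t_J$ and $w_0,\dots,w_{d-1}$. For parameters $K>1$ and $\gamma_i=e^{2\sigma_i}$, to be chosen below, define the linear forms
$$p_0:=\sum_{j\text{ odd}}t_j,\quad q_0:=\sum_{j\text{ even}}t_j,\quad p_{i+1}:=p_i+q_i-w_i,\quad q_{i+1}:=\gamma_iw_i.$$
Consider the following problem of the form (2):
$$\begin{aligned}\max\quad&-\textstyle\sum_jK^{-j}t_j\\ \text{s.t.}\quad&0\le t_j\le K^{-j}\quad(1\le j\le J),\\&w_i\le p_i,\quad w_i\le q_i\quad(0\le i<d),\\&p_d\ge0,\quad q_d\ge0\quad\text{(each repeated $N$ times)}.\end{aligned}\tag{11}$$
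Backward induction shows that the interior is described by $0<t_j<K^{-j}$ and $0<w_i<\min\{p_i,q_i\}$. It is nonempty and bounded, so A.1 and A.2 hold.

Define
$$\theta_i:=\tfrac12\log(p_i/q_i),\quad h_i:=\operatorname{artanh}\big((N+d-i)^{-1/2}\big),\quad F_i(\theta):=\operatorname{arcosh}(\cosh h_i\cosh\theta).$$
Note that $h_i\le h:=N^{-1/2}$.

**Lemma 5.1** *On the central path of (11), $\theta_{i+1}=F_i(\theta_i)-\sigma_i$. If $K=3n^2e^{2a}$ with $a>0$, then $\theta_0$ alternates $J-1$ times at level $a$.*

*Proof* For fixed $t$, the numbers $\epsilon_i:=(p_i-w_i)(q_i-w_i)/(p_iq_i)$ range freely over $(0,1)^d$. Moreover $p_{i+1}w_i=(1-\epsilon_i)p_iq_i$. The barrier terms from the last two lines of (11) therefore equal, up to a constant,
$$(N+d)\log(p_0q_0)+\sum_{i=0}^{d-1}\big(\log\epsilon_i+(N+d-1-i)\log(1-\epsilon_i)\big).$$
So $\epsilon_i=1/(N+d-i)=\tanh^2h_i$ on the path. Since $p_{i+1}>w_i$ and $p_{i+1}+w_i=p_i+q_i$, we get $\frac12\log(p_{i+1}/w_i)=F_i(\theta_i)$. This is the recursion.

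For odd $i$, stationarity in $t_i$ reads
$$\frac{K^{-i}}\nu=\frac1{t_i}-\frac1{K^{-i}-t_i}+\frac{N+d}{p_0}.$$
For even $i$, replace $p_0$ by $q_0$. In both cases $t_i\le n\nu K^i$.

At $\nu=K^{-2j}$, this inequality and $t_i\le K^{-i}$ give $t_i\le nK^{-j-1}$ for all $i\ne j$. The equation for $i=j$ gives $t_j\ge K^{-j}/3$. Thus $p_0/q_0\ge K/(3n^2)$ for odd $j$, and $q_0/p_0\ge K/(3n^2)$ for even $j$. ∎

*Choice of the shifts.* In this subsection the amplitudes are
$$a_j:=h(3\cdot2^{k-j}-2)\quad(0\le j\le k),\qquad a_{j+1}:=\frac{a_j^2}{12h}\quad(k\le j<k+l).$$
Then $\sum_ja_j=O(L^*)$ and $\log(1/a_{k+l})=O(L)$. Take $a=a_0$ in Lemma 5.1.

We use the stages in pairs. The first stage folds, and the second provides a free parameter $\omega_j\in[1,2]$ that will keep $\bar\chi_A^*$ small. Set
$$\sigma_{2j}:=h_{2j}-\omega_j,\qquad\sigma_{2j+1}:=F_{2j+1}(\omega_j)+a_{j+1}.$$
Then $\sum_i|\sigma_i|=O(L^*)$, and $\theta_{2j+2}=\Phi_j(\theta_{2j})$ for an even function $\Phi_j$ with $\Phi_j(0)=-a_{j+1}$.

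The function $\log\cosh\sqrt z$ is concave and vanishes at $0$, so it is subadditive. Hence $F_i(\theta)\ge\sqrt{\theta^2+h_i^2}$, and
$$F_{2j}(a_j)-h_{2j}\ge\Delta_j:=\sqrt{a_j^2+h^2}-h.$$
For $\theta\ge1$ we also have $\theta\le F_i(\theta)\le\theta+h$ and
$$\frac{dF_i}{d\theta}=\Big(1+\frac{\tanh^2h_i}{\sinh^2\theta}\Big)^{-1/2}\ge\frac12.\tag{12}$$
Therefore
$$\Phi_j(\pm a_j)+a_{j+1}\ge\max\{\Delta_j-h,\Delta_j/2\}\ge2a_{j+1}.$$
The last inequality uses $\Delta_j\ge a_j-h$ for $j<k$, and $\Delta_j\ge a_j^2/(3h)$ for $j\ge k$. By Lemma 3.1, $\theta_d$ alternates
$$(J-1)2^{k+l}=\Omega(n^{3/2}L^*L)$$
times at level $a_{k+l}$.

*Total curvature.* Let $M:=10\cdot2^d\sqrt n/\tanh a_{k+l}$, so that $\log M=O(L)$. Since $p_{i+1}\ge(p_i+q_i)/2$, the linear part of every slack in (11) has modulus at most $2^d(p_d+q_d)$.

At the alternation points, $|p_d-q_d|=(p_d+q_d)\tanh a_{k+l}$. So $M(p_d-q_d)$ alternates in sign there, and its modulus is at least ten times the norm of the vector of those linear parts.

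Append the inequality $\Gamma+M(p_d-q_d)\ge0$ to (11). The resulting problem has at most $n$ inequalities. As $\Gamma\to\infty$, its central points $y(\nu)$ converge to those of (11) at the finitely many alternation parameters. For large $\Gamma$, the corresponding polygon inscribed in the slack path therefore turns by more than $\pi/2$ at every interior vertex.

A curve has at least the total curvature of any inscribed polygon [12]. Hence $T_s(0,\infty)=\Omega(n^{3/2}L^*L)$, and A.3 holds.

*Condition numbers.* Let $A$ be the matrix of the extended problem, and let $A_1$ be the same matrix with $M$ replaced by 1. Then $\bar\chi_A^*\le\bar\chi_{A_1}$ and $\bar\chi_A\le M\bar\chi_{A_1}$. It remains to choose the $\omega_j$ so that $\log\bar\chi_{A_1}=O(L^*)$.

Call a product of distinct $\gamma_i$, possibly empty, a *monomial*. The next lemma is proved in the Appendix.

**Lemma 5.2** *Up to sign, every nonzero maximal minor of $A_1$ is a product of at most $d+1$ factors. Each factor is a monomial, or a sum or difference of two monomials, and each $\gamma_i$ occurs in at most one factor.*

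Choose the $\omega_j$ independently and uniformly in $[1,2]$. Let $\iota\in\{0,\pm1\}^d$ be nonzero. By (12), for some $j$ the derivative of $\sum_i\iota_i\sigma_i$ in $\omega_j$ has constant sign and modulus $\Omega(1/n)$. This sum thus has modulus at most $\beta$ with probability $O(n\beta)$.

By a union bound, there is a choice of the $\omega_j$ for which all these sums have modulus $\Omega(3^{-d}/n)$. For this choice, Lemma 5.2 shows that every nonzero maximal minor $\mathcal D$ satisfies
$$\big|\log|\mathcal D|\big|\le2\sum_i|\sigma_i|+O(d(d+\log n))=O(L^*).$$
Cramer's rule gives $\log\bar\chi_{A_1}=O(L^*)$. ∎

## 6 Concluding remarks

We have shown that the sharp turns observed in [13, Sect. 2.3] can occur exponentially often within a single straight part of the central path. Up to a factor polynomial in the dimension, their number is limited by $\log\bar\chi_A$, whereas no polynomial in $n$ and $\bar\chi^*_A$ limits it. In particular, Theorem 2.2 shows that the very large scaling factor in our exponential example cannot be avoided.

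Some gaps remain. Our bounds for straight parts differ by a factor $\log\log\bar\chi_A$, and our bounds for the whole path differ by a factor $\sqrt n$. We also do not know whether the condition $\log^2(nL)\le L^*$ in Theorem 2.4 can be relaxed to $\log n\le L^*$.

## Appendix

Here we prove Lemmas 4.5 and 5.2.

*Proof of Lemma 4.5* Choose optimal $x^*$ and $s^*$ with at most $m$ and $n-m$ nonzero entries, respectively. Every feasible pair $(\tilde x,\tilde s)$ satisfies $\tilde x^T\tilde s=\tilde x^Ts^*+\tilde s^Tx^*$. In particular, $x(\nu)^Ts^*$ and $s(\nu)^Tx^*$ are at most $n\nu$. It follows that
$$\tilde x\text{ feasible},\ \ \tilde x^Ts^*\le n\nu\quad\Longrightarrow\quad\tilde x\le2n\,x(\nu).\tag{13}$$

A *circuit* is a nonzero vector $g\in\operatorname{Ker}A$ of minimal support. The ratio of two of its nonzero entries has modulus at most $\bar\chi_A$, because up to sign it is an entry of some $A_B^{-1}A$. Call $g$ *admissible* if $g_j\ge0$ whenever $x_j^*=0$. Put
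$$\alpha(g):=\min\{x_j^*:g_j<0\},\qquad\beta(g):=\max\{s_j^*:g_j\ne0\},$$
$$\hat x_i(\nu):=\max\Big\{x_i^*,\ \max_{g\text{ admissible},\,g_i>0}\min\{\alpha(g),\nu/\beta(g)\}\Big\},$$
with $\min\emptyset=\nu/0=\infty$.

Let $g$ be admissible with $g_i>0$, and let $0<\gamma\le\min\{\alpha(g),\nu/\beta(g)\}$ be finite. Scale $g$ so that $g_i=\gamma/\bar\chi_A$. Then $\|g\|_\infty\le\gamma$, so (13) applies to $x^*+g$. It also applies to $x^*$. Hence $\hat x_i\le2n\bar\chi_Ax_i$.

Conversely, $x(\nu)-x^*$ is a sum of at most $n$ circuits that conform to its signs, and these are admissible. Consider one with $g_i>0$. If $g_j<0$, then $g_i\le\bar\chi_A|g_j|\le\bar\chi_Ax_j^*$. If $g_j\ne0$ and $s_j^*>0$, then $g_is_j^*\le\bar\chi_Ax_j(\nu)s_j^*\le\bar\chi_An\nu$. Thus $g_i\le n\bar\chi_A\hat x_i$, and so $x_i\le2n^2\bar\chi_A\hat x_i$.

Take $f_i(\lambda):=\log\hat x_i(e^\lambda)$. Each piece has the form $\log x_j^*$ or $\lambda-\log s_j^*$. Both $f_i$ and $\lambda-f_i$ are nondecreasing, so each such expression is used on at most one piece. There are thus at most $m$ pieces of slope 0 and at most $n-m$ of slope 1. The two kinds alternate, so there are at most $2r+1$ pieces. ∎

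*Proof of Lemma 5.2* Up to sign, a maximal minor is the determinant of a selection of the forms $t_j$, $p_i-w_i$, $q_i-w_i$, $p_d$, $q_d$ and $p_d-q_d$. Assume it is nonzero. We eliminate $w_{d-1},\dots,w_0$ in this order, extracting at most one factor at each step.

Just before $w_i$ is eliminated, what remains of the selected forms from later stages is one of the following:

1. no form;
2. one form $\alpha p_{i+1}+\beta q_{i+1}$, where $\alpha$ and $\beta$ are zero or signed monomials in those $\gamma_j$, $j>i$, that occur in no extracted factor;
3. the two forms $p_{i+1},q_{i+1}$.

This holds initially, because any two of $p_d,q_d,p_d-q_d$ are unimodularly equivalent to $p_d,q_d$.

Suppose at least one of $p_i-w_i$ and $q_i-w_i$ is selected. Use it to eliminate $w_i$. This replaces $(p_{i+1},q_{i+1})$ by $(q_i,\gamma_ip_i)$ or $(p_i,\gamma_iq_i)$. If the other form is also selected, it becomes $\pm(p_i-q_i)$. At most two forms can remain, since three would be dependent. If two remain, replace them by $p_i,q_i$ and extract their determinant, which is $\pm\gamma_i$ or $\pm(\alpha+\beta\gamma_i)$.

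Suppose neither form is selected. Case 1 is impossible, since $w_i$ would occur nowhere. In case 2, the only form containing $w_i$ is $\alpha(p_i+q_i)+(\beta\gamma_i-\alpha)w_i$. We extract $\beta\gamma_i-\alpha$, and no form remains. In case 3, we extract $\gamma_i$, and the form $p_i+q_i$ remains.

The description is thus preserved at every step. At the end we are left with some of the forms $t_j$, together with no form, or $\alpha p_0+\beta q_0$, or $p_0,q_0$. Their determinant is $\pm1$, $\pm\alpha$ or $\pm\beta$. ∎
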